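# Exact Conditions for Full Spark Fourier Sampling with Missing Rows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the spark of the matrix formed by rows $0,\dots,K$ of the $N\times N$ Discrete Fourier Transform (DFT) matrix after deleting row $n$ and, possibly, any of the rows $1,\dots,n-1$. Let $p<q$ be the two smallest prime factors of $N$. Suppose that $p>n$, and that either $n\le2$ or $q$ exceeds a large explicit bound depending only on $n$. We then give an arithmetic condition that is necessary and sufficient for full spark, for every $K$ and any number of prime factors. The hypothesis $p>n$ cannot be relaxed to $p\ge n$. We also prove a sufficient condition with no hypothesis on $N$: with one row missing, full spark holds if $K$ or $N-K$ is at distance more than $72n^2$ from every nonnegative integer combination of the prime factors of $N$.**

***Index Terms*—Full spark, Fourier sampling, vanishing sums, Schur polynomials, cyclotomic integers.**

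## I. Introduction

This paper continues the study, begun by Achanta, Biswas, Dasgupta, Jacob, Dasgupta and Mudumbai [1], of sparse recovery from a block of Fourier samples that has a gap in it. In compressed sensing one observes $y=Ax$, where $A\in\mathbb C^{L\times N}$ and $L<N$. The *spark* of $A$ is the least size of a dependent set of its columns. All $k$-sparse vectors $x$ are determined by their observations exactly when the spark exceeds $2k$ [3]. The best possible value is $L+1$, and a matrix attaining it has *full spark*.

In MRI and radar, $A$ consists of rows of the DFT matrix. Consecutive rows have full spark, but the loss of one sample can destroy this property. Let $\Gamma$ be the set of nonnegative integer combinations of the prime factors of $N$. The main arithmetic result of [1] is that the rows $\{0,\dots,K\}\setminus\{n\}$ have full spark if $\binom Kn\notin\Gamma$. That paper also points out the absence of a necessary and sufficient condition on $N$, $K$ and $n$.

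We supply such a condition when all prime factors of $N$ exceed $n$ and, if $n\ge3$, the second smallest is large in terms of $n$. Unless $N$ is a product of two distinct primes, full spark then fails precisely when
$$k\in\Gamma\ \text{ and }\ N-k\in\Gamma\quad\text{for some } k \text{ with } K-n<k\le K .$$
The same criterion holds if further rows among $1,\dots,n-1$ are deleted. The hypotheses do not involve $K$, so the number of rows may be comparable to $N$.

Section II reviews earlier work. Section III proves a sufficient condition valid for all $N$ (Theorem 3.1), and then the criterion above (Theorem 3.2). Section IV treats products of two primes, where the exact criterion takes a different form.

## II. Related Work

Put $\zeta_N=\exp(2\pi\sqrt{-1}/N)$, and let $\mu_N$ be the group of $N$-th roots of unity. For $\mathcal M\subset\{0,\dots,N-1\}$, let $A(\mathcal M,N)=(z^i)_{i\in\mathcal M,\,z\in\mu_N}$. Throughout, $p$ is the smallest prime factor of $N$ and $q$ is the second smallest, with $q=\infty$ if $N$ is a prime power. When $q<\infty$, the set $\Gamma$ contains every integer that is at least $(p-1)(q-1)$.

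Lam and Leung [6] showed that $\Gamma$ is the set of lengths of vanishing sums of $N$-th roots of unity, with repetitions allowed. This underlies the result that we improve.

*Theorem 2.1 ([1, Thms. 3.2, 3.3]):* Let $1\le n<K<N$ and $\mathcal M=\{0,\dots,K\}\setminus\{n\}$. Then $A(\mathcal M,N)$ lacks full spark iff the elementary symmetric polynomial $e_n$ vanishes at some $K$ distinct elements of $\mu_N$. In particular, it has full spark if $\binom Kn\notin\Gamma$.

When $q<\infty$, the last condition forces $\binom Kn<pq$. For $N=pq$, it is also stated without proof in [1, Thm. 4.2] that $K\notin\Gamma$ suffices. This does not hold as printed.

*Example 2.1:* Take $N=35$, $K=6\notin\Gamma$ and $n=2$. The polynomial $(z^5-1)(z-\zeta_7)$ has six distinct roots in $\mu_{35}$ and no $z^2$ term. Hence full spark fails.

There is a journal sequel [2] on the same row sets. We have not consulted its full text, and our comparisons are with [1].

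For $n=1$, the question is settled by Theorem 2.1 and a result of Sivek.

*Theorem 2.2 ([7]):* Let $0\le k\le N$. Some $k$ distinct elements of $\mu_N$ sum to zero iff $k\in\Gamma$ and $N-k\in\Gamma$.

Prime powers are also settled. Call $\mathcal M$ *uniformly distributed* if, for each divisor $d$ of $N$, the numbers of its elements in any two classes modulo $d$ differ by at most one.

*Theorem 2.3 ([4]; see also [5]):* Uniform distribution is necessary for full spark. It is sufficient if $N$ is a prime power.

Our exact criteria therefore add information when $n\ge2$ and $N$ is not a prime power. Other work on composite orders concerns particular minors, such as principal minors [14] or those whose columns are all the primitive roots [15].

We borrow several ideas. Cassels [8] and Loxton [9] wrote cyclotomic integers with bounded conjugates as short sums of roots of unity, and Dvornicich and Zannier [10] applied this to Diophantine equations. Reduction modulo a prime above $p$ is familiar from proofs of Chebotarëv's theorem and of Theorem 2.3. The weights in Lemma 3.6 come from a rectification argument in the spirit of [11].

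## III. Results for General $N$

Fix $1\le n<K<N$ and a set of missing rows
$$E=\{\epsilon_1>\dots>\epsilon_t\}\subset\{1,\dots,n\},\qquad \epsilon_1=n.$$
From now on $\mathcal M=\{0,\dots,K\}\setminus E$ and $L=|\mathcal M|=K+1-t$.

Let $\lambda$ be the partition whose $j$-th column has length $\epsilon_j-t+j$. It has $t$ columns and $n+1-t$ rows, so its hook lengths are at most $n$. Put
$$D=|\lambda|,\qquad B=\begin{cases}72n^2,&t=1,\\ 2D^4,&t>1.\end{cases}\tag{III.1}$$
Then $n\le D\le(n+1)^2/4$. For one missing row we have $L=K$ and $D=n$, and the Schur polynomial $s_\lambda$ is $e_n$.

By [12, I.(1.7)], $K-\mathcal M=\{\lambda_i+L-i:1\le i\le L\}$. Also $z^{K-i}=z^K\overline{z^i}$ on $\mu_N$. The bialternant formula for $s_\lambda$ thus gives
$$A(\mathcal M,N)\text{ lacks full spark}\iff s_\lambda(S)=0\text{ for some }S\subset\mu_N,\ |S|=L.\tag{III.2}$$

Let $P_j$ denote the $j$-th power sum. The dual Jacobi–Trudi formula and Newton's identities show that
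$$s_{\nu/\rho}\in\mathbb Z[1/n!][P_1,\dots,P_n]\qquad(\rho\subset\nu\subset\lambda).\tag{III.3}$$
For integers $d_i$, write $s_\nu[\sum d_iy_i]$ for the result of substituting $\sum d_iy_i^j$ for each $P_j$. We use four standard facts. The first three are in [12, Ch. I], and the fourth is the hook property of Berele and Regev [13].

- **(S1)** $D!\,s_\lambda=\sum_{\pi}\chi(\pi)\prod_{c}P_{|c|}$. Here $\pi$ runs over the permutations of $D$ letters, $c$ runs over the cycles of $\pi$, and $\chi$ is an irreducible character.
- **(S2)** $s_\nu[X+Y]=\sum_{\rho\subset\nu}s_\rho[X]\,s_{\nu/\rho}[Y]$.
- **(S3)** $s_\nu[dy]=y^{|\nu|}\prod_{(i,j)\in\nu}(d+j-i)/\mathrm{hook}(i,j)$.
- **(S4)** If the positive $d_i$ sum to $a$, the negative ones sum to $-b$, and $\nu$ contains the cell $(a+1,b+1)$, then $s_\nu[\sum d_iy_i]=0$.

Call a pair $(a,b)$ of nonnegative integers *admissible* if $(a+1,b+1)\in\lambda$. Such a pair has $a\le n-t$ and $b\le t-1$, so
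$$a+b<n,\qquad K-n<L-a\le L+b\le K.\tag{III.4}$$
For $0\le r<n$ define
$$u_r=|\mathcal M\cap[1,r]|,\qquad v_r=|E\cap[r+1,n-1]|.$$
Counting gives $L-u_r+v_r=K-r$.

*Lemma 3.1:* A pair $(a,b)$ of nonnegative integers is admissible iff, for some $0\le r<n$, we have $L-a+b=K-r$, $a\le u_r$ and $b\le v_r$.

*Proof:* Put $r=a-b+t-1$, so that $L-a+b=K-r$. Admissibility means that $b<t$ and $\epsilon_{b+1}>r$. This forces $0\le r<n$, and for such $r$ it is equivalent to $b\le v_r$. Finally, $u_r-a=v_r-b$. ∎

For $S\subset\mu_N$ write $\alpha(S)=\sum_{z\in S}z$. If $p>n$, each $j$ with $1\le j\le n$ defines an automorphism $\sigma_j:\zeta_N\mapsto\zeta_N^j$, and
$$P_j(S)=\sigma_j(\alpha(S)).\tag{III.5}$$
Thus $s_\lambda(S)$ depends on the single number $\alpha(S)$. Our starting point is that its vanishing bounds this number independently of the size of $S$.

*Lemma 3.2:* Suppose $p>n$ and $s_\lambda(S)=0$. Let $H$ be the largest modulus of a Galois conjugate of $\alpha(S)$. Then $2H^2\le B$.

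*Proof:* We may assume $H>0$. Replace $S$ by a conjugate set for which $|P_1|=H$. By (III.5), $|P_j|\le H$ for $j\le n$.

Let $t=1$, and suppose $H\ge6n$. We claim that $|e_j|\ge3|e_{j-1}|$ for $1\le j\le n$. If this holds for smaller indices, Newton's identities give
$$j|e_j|\ge H\Big(|e_{j-1}|-\sum_{i=2}^{j}|e_{j-i}|\Big)\ge\frac H2|e_{j-1}|\ge3j|e_{j-1}|.$$
Hence $e_n\neq0$, a contradiction. So $H<6n$.

For $t>1$ use (S1). By (III.3), permutations with a cycle longer than $n$ do not contribute. The identity term must be cancelled by the others, and $|\chi(\pi)|\le\chi(1)$. Therefore
$$2H^D\le\sum_\pi H^{\#\mathrm{cycles}(\pi)}=H(H+1)\cdots(H+D-1)\le H^D\exp\big(D^2/(2H)\big).$$
This gives $H<D^2$. ∎

Let $T(\alpha)$ be the mean of $|\alpha'|^2$ over the conjugates $\alpha'$ of $\alpha$. A nonzero algebraic integer has $T(\alpha)\ge1$. The next lemma adapts the method of Cassels [8].

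*Lemma 3.3:* Let $N=N_0m$ with $\gcd(N_0,m)=1$, and suppose every prime factor of $m$ is at least $Q\ge2$. If $\alpha\in\mathbb Z[\zeta_N]$ and $T(\alpha)\le Q/4$, then
$$\alpha=\sum_{w\in\mu_m}\beta_ww,\qquad\beta_w\in\mathbb Z[\zeta_{N_0}],\qquad\sum_wT(\beta_w)\le2T(\alpha).$$

*Proof:* Call $c=\sum T(\beta_w)$ the cost of a representation, and put $g(c)=c(Q-c)/(Q-1)$. On $[0,Q/2]$ the function $g$ is increasing and $g(c)\ge c/2$. It therefore suffices to find a representation with $c\le Q/2$ and $g(c)\le T(\alpha)$. We use induction on $m$. The cases $m=1$ and $\alpha=0$ are immediate.

Let $\ell$ be a prime factor of $m$. Write $\alpha=\sum_{j=0}^{\ell-1}\alpha_j\xi^j$ with $\alpha_j\in\mathbb Z[\zeta_{N/\ell}]$, where $\xi=\zeta_m$ if $\ell^2\mid m$ and $\xi=\zeta_\ell$ otherwise. Averaging over conjugates gives, in these two cases respectively,
$$T(\alpha)=\sum_jT(\alpha_j),\qquad(\ell-1)T(\alpha)=\sum_{i<j}T(\alpha_i-\alpha_j).$$
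In the second case more than half of the $\alpha_j$ coincide. Otherwise at least $\ell^2/4$ pairs differ, and $T(\alpha)>Q/4$. Subtract the common value from every $\alpha_j$, which leaves $\alpha$ unchanged.

Let $x\ge1$ be the number of nonzero $\alpha_j$, and let $\Theta=\sum T(\alpha_j)$. In both cases
$$x\le\Theta\le2T(\alpha)\le Q/2,\qquad T(\alpha)\ge\frac{\ell-x}{\ell-1}\Theta\ge\frac{Q-x}{Q-1}\Theta.$$
As $\Theta\le Q-1$, we obtain $T(\alpha)\ge\Theta-(x-1)\ge T(\alpha_j)$. By induction, each nonzero $\alpha_j$ has a representation of cost $c_j\in[1,Q/2]$ with $g(c_j)\le T(\alpha_j)$. Together these represent $\alpha$ with cost $c=\sum c_j$.

Take any real numbers $1\le c_j'\le c_j$, with sum $c'$. Since $x-1+c_j'\le c'$,
$$T(\alpha)\ge\sum_jc_j'\Big(1-\frac{x-1}{Q-1}\Big)\Big(1-\frac{c_j'-1}{Q-1}\Big)\ge g(c').$$
If $c>Q/2$, we could choose $c'=Q/2$ and obtain $T(\alpha)>Q/4$. Hence $c\le Q/2$, and the choice $c_j'=c_j$ completes the induction. ∎

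We next relate $\alpha(S)$ to $|S|$. From here on write $N=N_pm$, where $N_p$ is a power of $p$ and $p\nmid m$. For $h:\mu_m\to\mathbb Z$, let $\Sigma h$ be the sum of its values. Call $h$ *null* if $\sum_wh(w)w\in p\,\mathbb Z[\zeta_m]$. The following is an analogue modulo $p$ of [6, Thm. 4.1], and it uses a similar induction.

*Lemma 3.4:* Suppose $q<\infty$ and $h$ is null.

(a) If $0\le h\le p-1$ and $\Sigma h<(p-1)q$, then $h$ is a sum of indicator functions of cosets of subgroups of prime order.

(b) If the negative values of $h$ sum to $-c$, where $0<c<p$, then $\Sigma h\ge(p-c)q-p$.

*Proof:* We keep $p$ and $q$ fixed, and prove both statements for every $m$ with no prime factor below $q$.

First, (a) implies (b) for the same $m$. Let $\bar h$ be the reduction of $h$ to $\{0,\dots,p-1\}$. Then $\Sigma\bar h\ge q\max\bar h$, either by (a) or because $\Sigma\bar h\ge(p-1)q$. If $h$ is negative at $x$ points, then $\max\bar h\ge p-c+x-1$. Thus
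$$\Sigma h\ge\Sigma\bar h-px\ge(p-c)q-p+(x-1)(q-p).$$

We prove (a) by induction on $m$. If $m=1$, then $h=0$. Otherwise take a prime $\ell\mid m$, and $\xi$ as in Lemma 3.3. Define $h_j(w)=h(\xi^jw)$ on $\mu_{m/\ell}$, for $0\le j<\ell$.

If $\ell^2\mid m$, the $\xi^j$ form a basis of $\mathbb Z[\zeta_m]$ over $\mathbb Z[\zeta_{m/\ell}]$. Each $h_j$ is then null, and induction applies.

If $\ell^2\nmid m$, any $\ell-1$ of the $\xi^j$ form a basis, so all differences $h_i-h_j$ are null. After a rotation, assume that $h_0$ has the least sum $c$. Then $c\le\Sigma h/\ell<p-1$. If some $h_j-h_0$ took a negative value, (b) for $m/\ell$ would give
$$\Sigma h\ge\ell c+(p-c)q-p\ge pq-p>(p-1)q,$$
a contradiction. So induction applies to every $h_j-h_0$. The remaining part of $h$ has all its slices equal to $h_0$, and is a sum of indicators of cosets of $\mu_\ell$. ∎

For $S\subset\mu_N$ and $w\in\mu_m$, put $f_S(w)=|S\cap w\mu_{N_p}|$. Say that $S$ has *type* $(a,b)$ if $f_S-\delta$ is null for some $\delta:\mu_m\to\mathbb Z$ whose positive values sum to $a$ and whose negative values sum to $-b$. A set may have several types. If $S$ has type $(a,b)$, its complement has type $(b,a)$.

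Since $\mathbb Z[\zeta_N]=\mathbb Z[\zeta_{N_p}]\otimes\mathbb Z[\zeta_m]$, there is a ring homomorphism
$$\phi:\mathbb Z[\zeta_N]\to\mathbb Z[\zeta_m]/(p),\qquad\zeta_{N_p}\mapsto1,\quad\zeta_m\mapsto\zeta_m.$$
The function $f_S-\delta$ is null iff $\phi(\alpha(S))=\sum\delta(w)w$ modulo $p$.

*Lemma 3.5:* If $S$ has type $(a,b)$ with $a<p$, then some $k\in\Gamma$ satisfies $|S|-a+b\le k\le|S|+b$.

*Proof:* Put $h=f_S-\delta$, so that $\Sigma h=|S|-a+b$. If $m=1$, then $\Sigma h$ is a multiple of $p$ exceeding $-p$, and we take $k=\Sigma h$. Now let $m>1$.

Suppose $h\ge0$. Its reduction $\bar h$ has $\Sigma\bar h\in\Gamma$, either by Lemma 3.4(a) or because $\Sigma\bar h\ge(p-1)q$. Adding a nonnegative multiple of $p$ shows that $\Sigma h\in\Gamma$.

Otherwise Lemma 3.4(b) gives $\Sigma h\ge(p-a)q-p$. The integers $\Sigma h,\dots,\Sigma h+a$ occupy $a+1$ classes modulo $p$. The integers $iq$ with $0\le i<p-a$ occupy $p-a$ classes. Hence some $k$ in the first list is congruent to some $iq$ in the second. As $k\ge(p-a)q-p>iq$, we have $k\in\Gamma$. ∎

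These lemmas already give a condition that requires nothing of $N$.

***Theorem 3.1:*** *For every $N$, the matrix $A(\mathcal M,N)$ has full spark if $L$ or $N-L$ is at distance more than $B$ from $\Gamma$. In particular, the rows $\{0,\dots,K\}\setminus\{n\}$ have full spark if $K$ or $N-K$ is at distance more than $72n^2$ from $\Gamma$.*

*Proof:* Since $\Gamma$ contains the nonnegative multiples of $p$, the hypothesis forces $p>2B>n$. Suppose $s_\lambda(S)=0$ with $|S|=L$. Apply Lemma 3.2, and then Lemma 3.3 with $N_0=1$ and $Q=2B$. This gives $\alpha(S)=\sum_{z\in\mu_N}c_zz$, with integers $c_z$ satisfying $\sum|c_z|\le\sum c_z^2\le B$. Applying $\phi$ shows that
$$S\text{ has a type }(a,b)\text{ with }a+b\le B.\tag{III.6}$$
Lemma 3.5, applied to $S$ and to its complement, puts both $L$ and $N-L$ within $B$ of $\Gamma$. This is a contradiction. ∎

For an exact criterion we assume that
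$$p>n,\quad\text{and either }n\le2\text{ or }q>(2D)^B.\tag{III.7}$$
For one missing row, the bound on $q$ is $(2n)^{72n^2}$. The next lemma is the main step.

*Lemma 3.6:* Assume (III.7). If $s_\lambda(S)=0$, then $S$ has an admissible type.

*Proof:* Put $\alpha=\alpha(S)$. If $\alpha=0$, then $S$ has the admissible type $(0,0)$. This covers $n=1$. Assume that $\alpha\ne0$.

Let $n=2$, so that $N$ is odd. Put $\eta=\alpha$ if $\lambda=(1,1)$, and $\eta=-\alpha$ if $\lambda=(2)$. The equation $s_\lambda(S)=0$ reads $\sigma_2(\eta)=\eta^2$. Iterating gives $\eta=\eta^{2^j}$, where $j$ is the order of $\sigma_2$. So $\eta$ is a root of unity of odd order in $\mathbb Q(\zeta_N)$, and hence lies in $\mu_N$. Thus $S$ has type $(1,0)$ or $(0,1)$, respectively, and this type is admissible.

Now let $q>(2D)^B$.

*Step 1: reduction modulo $p$.* Put $R=\mathbb Z[\zeta_{N_p}]$. Lemmas 3.2 and 3.3, with $N_0=N_p$ and $Q=2B$, give
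$$\alpha=\sum_{i=1}^s\beta_iw_i,\qquad s\le B,$$
with $\beta_i\in R$ and distinct $w_i\in\mu_m$. In $s_\lambda$, substitute $\sum_i\sigma_j(\beta_i)y_i^j$ for $P_j$. By (III.3), the result is a homogeneous polynomial $F\in R[1/n!][y_1,\dots,y_s]$ of degree $D$. By (III.5), $F(w_1,\dots,w_s)=0$.

Call two monomials of degree $D$ *equivalent* if they take the same value at $(w_1,\dots,w_s)$. There are at most $(D+1)^s<q$ classes. Any $x<q$ distinct elements of $\mu_m$ are linearly independent over $\mathbb Q(\zeta_{N_p})$. Indeed, the automorphisms that fix this field and raise $\zeta_m$ to the powers $1,\dots,x$ turn a relation into a nonsingular Vandermonde system. Hence the coefficients of $F$ sum to zero on each class.

Let $d_i\in\{0,\dots,p-1\}$ represent $\phi(\beta_i)$, which also equals $\phi(\sigma_j(\beta_i))$. Applying $\phi$ to the coefficients of $F$ gives
$$\bar F=s_\lambda[d_1y_1+\dots+d_sy_s]\in\mathbb F_p[y_1,\dots,y_s].$$
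Its coefficients also sum to zero on each class.

*Step 2: ordering the variables.* Let $V\subset\mathbb Q^s$ be spanned by the differences of exponent vectors of equivalent monomials. Each difference has $\ell_1$ norm at most $2D$. Choose a basis of $V$ from among them.

Suppose $V$ contained the difference of the $i$-th and $j$-th unit vectors, with $i\ne j$. By Cramer's rule, $\Delta$ times this vector would be an integer combination of the basis, for a minor $\Delta$ with $0<|\Delta|\le(2D)^s<q$. Then $(w_i/w_j)^\Delta=1$. This is impossible, because $\gcd(\Delta,m)=1$.

Thus some $\theta\in V^\perp$ has distinct coordinates. Renumber so that $\theta_1>\dots>\theta_s$, and give the monomial $y^\gamma$ the weight $\theta\cdot\gamma$. Equivalent monomials have equal weight. By Step 1,
$$\bar F\text{ cannot have exactly one nonzero term of greatest weight.}\tag{III.8}$$

*Step 3: removing rows and columns.* Starting from $(a_0,b_0)=(0,0)$, we construct admissible pairs $(a_i,b_i)$ and integers $\delta_i\equiv d_i\pmod p$. Let $\rho_i$ consist of the cells of $\lambda$ in its first $a_i$ rows or first $b_i$ columns. The shape $\lambda/\rho_{i-1}$ is a translate of a nonempty partition. Say it has $g$ rows and $c$ columns, so that $g+c\le n+1\le p$.

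- If $d_i<g$, put $\delta_i=d_i$ and $(a_i,b_i)=(a_{i-1}+d_i,\,b_{i-1})$.
- If $d_i\ge g$ and $p-d_i<c$, put $\delta_i=d_i-p$ and $(a_i,b_i)=(a_{i-1},\,b_{i-1}+p-d_i)$.
- Otherwise stop, and put $\rho_i=\dots=\rho_s=\lambda$.

In the first two cases the new pair is admissible. If the process never stops, the choice $\delta(w_i)=\delta_i$, with $\delta=0$ elsewhere, shows that $S$ has the admissible type $(a_s,b_s)$.

Suppose instead that it stops at step $\tau$. In each of the three cases, $\rho_i/\rho_{i-1}$ is a translate of a partition with at most $d_i$ rows and at most $p-d_i$ columns. All numerators and denominators in (S3) then lie between $1$ and $p-1$. Hence
$$s_{\rho_i/\rho_{i-1}}[d_iy_i]\not\equiv0\pmod p\qquad(i\le\tau).\tag{III.9}$$

Let $i<\tau$ and $\nu\subset\lambda$. By (III.3), replacing each $d_j$ by $\delta_j$ does not change $s_\nu[d_1y_1+\dots+d_iy_i]$ modulo $p$. By (S4), this polynomial therefore vanishes modulo $p$ unless $\nu\subset\rho_i$. Now (S2) shows that each monomial $y^\gamma$ occurring in $\bar F$ satisfies
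$$\gamma_1+\dots+\gamma_i\le|\rho_i|\qquad(1\le i\le s),$$
where the inequality is trivial for $i\ge\tau$. Equality for $i<\tau$ can arise only from $\nu=\rho_i$. Applying (S2) repeatedly, the term with equality for all $i$ is the product of the expressions in (III.9), and is nonzero. Since
$$\theta\cdot\gamma=\theta_sD+\sum_{i<s}(\theta_i-\theta_{i+1})(\gamma_1+\dots+\gamma_i),$$
it is the only term of greatest weight. This contradicts (III.8). ∎

In the other direction we need to construct dependent columns.

*Lemma 3.7:* Let $p>n$, $0\le r<n$, $0\le a\le u_r$ and $0\le b\le v_r$. Suppose $Z\subset\mu_N$ has $K-r+a-b$ elements, and $\alpha(Z)$ is a sum of $a$ elements of $\mu_N$ minus a sum of $b$ elements of $\mu_N$. Then $A(\mathcal M,N)$ lacks full spark.

*Proof:* We have $L-|Z|=(u_r-a)-(v_r-b)$. By adding at most $u_r-a$ elements to $Z$, or deleting at most $v_r-b$, we obtain a set $S$ of size $L$. Then $\alpha(S)=\sum x_i-\sum y_i$, with at most $u_r$ roots $x_i\in\mu_N$ and at most $v_r$ roots $y_i\in\mu_N$. By (III.3) and (III.5),
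$$s_\lambda(S)=s_\lambda\Big[\sum x_i-\sum y_i\Big].$$
The pair $(u_r,v_r)$ is admissible by Lemma 3.1, so this vanishes by (S4). ∎

We can now prove the main result.

***Theorem 3.2:*** *Assume (III.7), and suppose $N$ is not a product of two distinct primes. Then $A(\mathcal M,N)$ lacks full spark iff there is an integer $k$ with*
$$K-n<k\le K,\qquad k\in\Gamma,\qquad N-k\in\Gamma.\tag{III.10}$$
*The "if" part needs only $p>n$.*

*Proof:* Given $k$, Theorem 2.2 provides a set $Z$ of size $k$ with $\alpha(Z)=0$. Apply Lemma 3.7 with $r=K-k$ and $a=b=0$.

Conversely, suppose full spark fails. By (III.2) and Lemma 3.6, some $S$ of size $L$ has an admissible type. Apply Lemma 3.5 to $S$ and to its complement. In view of (III.4), we obtain integers $k_1,k_2\in(K-n,K]$ with $k_1\in\Gamma$ and $N-k_2\in\Gamma$.

If $N$ is a prime power, $k_1$ satisfies (III.10). Otherwise $N\ge2pq$, so every integer that is at least $N/2-p$ lies in $\Gamma$. Take $k=k_1$ if $K\le N/2$, and $k=k_2$ if $K>N/2$. ∎

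This criterion differs from uniform distribution. For $N=175$, the set $\{0,\dots,12\}\setminus\{2\}$ is uniformly distributed, but $k=12=5+7$ satisfies (III.10).

The hypothesis $p>n$ cannot be weakened to $p\ge n$, however large $q$ is. Take $E=\{p\}$, $K=p^2+p$, and $N=p^2q$ with $q>\binom Kp$. Then $k=K$ satisfies (III.10). By Lucas's theorem $\binom Kp\equiv1\pmod p$, so $\binom Kp\notin\Gamma$, and Theorem 2.1 gives full spark.

## IV. The Case Where $N$ Is a Product of Two Primes

Let $N=pq$. Every coset of $\mu_p$ now meets every coset of $\mu_q$ in exactly one point. The number of these intersections enters the criterion.

*Lemma 4.1:* Suppose $S\subset\mu_{pq}$ has type $(a,b)$ with $a+b<p$, and put $k=|S|-a+b$. There are integers $0\le i\le p$ and $0\le j\le q$ such that either $k=iq+jp$ and $ij\le b$, or $N-k=iq+jp$ and $ij\le a$.

*Proof:* The null function $h=f_S-\delta$ on $\mu_q$ is congruent modulo $p$ to a constant $i\in\{0,\dots,p-1\}$. Also $\Sigma h=k$. Since $0\le f_S\le p$, we have $-p<h<2p$. If $i=0$, then $h$ takes only the values $0$ and $p$, and $k=jp$ with $0\le j\le q$.

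If $i>0$, the values of $h$ lie in $\{i-p,\,i,\,i+p\}$. The value $i+p$ at $w$ forces $\delta(w)\le-i$, and the value $i-p$ forces $\delta(w)\ge p-i$. They cannot both occur, because $a+b<p$. If $i-p$ does not occur and $i+p$ occurs $j$ times, then $k=iq+jp$ and $ij\le b$. If $i-p$ occurs $j>0$ times, then $N-k=(p-i)q+jp$ and $(p-i)j\le a$. ∎

***Theorem 4.1:*** *Let $N=pq$ and assume (III.7). Then $A(\mathcal M,N)$ lacks full spark iff there are integers $0\le r<n$ and $i,j\ge0$ for which one of the following holds:*

*(A) $K-r=iq+jp$ and $ij\le v_r$;*

*(B) $N-K+r=iq+jp$ and $ij\le u_r$.*

*The "if" part needs only $p>n$.*

*Proof:* Necessity follows from (III.2) and Lemmas 3.6, 4.1 and 3.1, since an admissible pair has $a+b<n<p$.

Conversely, either condition gives $0<iq+jp<N$, so $i<p$ and $j<q$. Let $U$ be a union of $i$ distinct cosets of $\mu_q$ and $j$ distinct cosets of $\mu_p$. Then $|U|=iq+jp-ij$, and $\alpha(U)$ is minus the sum of the $ij$ intersection points. In case (A), apply Lemma 3.7 with $Z=U$ and $(a,b)=(0,ij)$. In case (B), apply it with $Z=\mu_N\setminus U$ and $(a,b)=(ij,0)$. ∎

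For one missing row, $u_r=r$ and $v_r=0$. For example, let $p<q$ be any odd primes and let $3\le K<pq$. The rows $\{0,\dots,K\}\setminus\{2\}$ lack full spark exactly when $K$ is $0$ or $1$ modulo $p$ or modulo $q$, or when $K=(p-1)(q-1)$.

Without (III.7), we can still bound the number of failures.

***Theorem 4.2:*** *Let $N=pq$ for any primes $p<q$, and fix $E$. Then $A(\mathcal M,N)$ lacks full spark for at most $(2B+1)(p+q+2B^2)$ values of $K$.*

*Proof:* If $p\le2B$, the bound exceeds $N$. If $p>2B$, the proof of (III.6) applies to every $S$ of size $L$ with $s_\lambda(S)=0$. Thus $L=K+1-t$ is within $B$ of a number $k$ of the form in Lemma 4.1, with $ij\le B$. There are $p+q$ such numbers with $ij=0$, and at most $2B^2$ others. ∎

For fixed $n$, full spark therefore holds for all but a proportion $O_n(1/p)$ of the values of $K$. By comparison, for $2\le n\le K-2$ the sufficient condition in Theorem 2.1 can apply only when $K<1+\sqrt{2N}$.

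## V. Conclusion

Under hypothesis (III.7), Theorems 3.2 and 4.1 decide full spark for every block length $K$ and every set of missing rows whose largest member is $n$. In particular, they settle $n=2$ for all odd $N$. Theorem 3.1 for all $N$, and Theorem 4.2 for all products of two distinct primes, give guarantees without that hypothesis.

For $n\ge3$ our bound on $q$ is very large, and we do not know whether it can be removed. Outside (III.7), the condition of [1] can still cover values of $K$ that our results do not. An exact criterion for general $N$ with $p\le n$ must differ from ours, and we leave it open.
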